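\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{center}
{\Large\bf A short proof of the firing rate formulas for

\vspace{0.2cm}
integrate-and-fire neurons with exponentially

\vspace{0.3cm}
correlated Gaussian input}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The firing rate of a neuron depends on both the strength and the duration of
the correlations in its input. \citet{MRP08} described this dependence for a
leaky integrate-and-fire (LIF) neuron driven by a Gaussian current whose
correlation function is a delta peak plus an exponential of relative magnitude
$\alpha$ and timescale $\tau_c$. Their three formulas come from three formal
expansions of two-dimensional Fokker-Planck equations, one of which requires a
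boundary layer solution. Here we prove the formulas, with error bounds, by
inserting a few explicit functions into a single balance identity. No
probability density is computed. The regimes covered are long $\tau_c$ at fixed
$\alpha/\tau_c\ge0$, long $\tau_c$ at fixed $\alpha\ge-1$, and short $\tau_c$
with $\alpha>-1$. In the last regime, as in the original work, the coefficient
of $\sqrt{\tau_c}$ is found to first order in $\alpha$; its validity for
negative $\alpha$ had been conjectured from simulations. The refractory period
is treated exactly. When it is nonzero, one factor in the published long
$\tau_c$ coefficient has to be removed.
\end{abstract}

\section{Introduction}

Cortical neurons fire in a correlated way, with a temporal precision of the
order of ten milliseconds \citep{dCM96,BZN01}. This is comparable to the
membrane time constant $\tau_m$, so the current that they send to a common
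target cannot in general be treated as white noise. A minimal description of
that current needs two further parameters, the correlation magnitude $\alpha$
and the correlation time $\tau_c$.

\citet{Mor02} calculated the rate of a LIF neuron receiving such a current, for
short and for long $\tau_c$ at fixed $\alpha$. \citet{MRP08} gave the full
derivations and added an adiabatic formula, valid when $\alpha$ grows in
proportion to $\tau_c$ (see also \citealp{MP04,MP10}). In each regime they solve
a Fokker-Planck equation (FPE) order by order, together with a self-consistency
condition for the flux at threshold. For short $\tau_c$ the expansion violates
the boundary condition. It is repaired, following \citet{DHL87}, by a boundary
layer that is expanded in turn in Hermite polynomials and in powers of
$\sqrt\alpha$. The remainders are not estimated.

Related work has concentrated on filtered noise without a white component.
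There, boundary layer theory shows that fast noise acts as a shift of threshold
and reset \citep{KH98,FB02,SDH15}, and \citet{vVF19} obtained both limits by
expanding a Fredholm equation for the flux. Inputs with both white and colored
components can be treated by solving the FPE numerically \citep{VL19}. All these
methods determine an unknown function, a density or a flux, and then integrate it
to get the rate.

The question addressed here is whether that unknown function can be avoided.
After defining the model (Sec.~\ref{sec:model}), we write a balance identity that
holds for any observable of the neuron (Sec.~\ref{sec:balance}). For long
$\tau_c$ we apply it to the fraction of an inter-spike interval that remains to
be completed, and the adiabatic formula appears with an explicit remainder
(Secs.~\ref{sec:adiabatic} and~\ref{sec:long}). For short $\tau_c$ we apply it to
a shifted voltage that sees exactly white noise. The whole boundary layer then
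reduces to one number, the mean of the noise variable at the spike times, and the
same identity gives that number (Sec.~\ref{sec:short}). The results are collected
as a theorem in Sec.~\ref{sec:summary}, where they are compared with the
published expressions. Two appendices contain routine bounds, and a third extends
the short $\tau_c$ formula to smooth confining leak functions of polynomial
growth.

The tools are classical. The balance identity is Dynkin's formula in the form of
a rate conservation law \citep{Miy94}. Its use with exponential test functions to
obtain steady-state limits is familiar in queueing theory \citep{BDM17}, and
adapting test functions to a separation of timescales is the method of
\citet{PSV77} and \citet{Kus84}. The role of the distribution of the noise at
firing was stressed by \citet{Lin04}, and the picture of displaced boundaries
comes from the works cited above. The formulas themselves, and the two
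representations of the current used below, are due to \citet{Mor02} and
\citet{MRP08}. What is contributed here is the choice of test functions and the
resulting proofs.

\section{Model}
\label{sec:model}

The voltage obeys $\dot V=-V/\tau_m+I(t)$. When it reaches the threshold
$\Theta$ a spike is emitted, and $V$ is held at the reset value $H<\Theta$ for a
time $\tau_{ref}\ge0$. The current is stationary and Gaussian, with mean $\mu$
and correlation function
\begin{equation}
\sigma_w^2\Big[\delta(t-t')+\frac{\alpha}{2\tau_c}\,e^{-|t-t'|/\tau_c}\Big],
\qquad \sigma_w>0,\quad\alpha\ge-1 .
\label{corr}
\end{equation}
Until Sec.~\ref{sec:summary}, times and rates are measured in units of $\tau_m$
and $1/\tau_m$. We put
\[
x=\frac{\sqrt2\,(V-\mu\tau_m)}{\sigma_w\sqrt{\tau_m}},\qquad
k=\sqrt{\tau_c/\tau_m},\qquad r=\tau_{ref}/\tau_m ,
\]
and call $\theta$ and $h$ the values of $x$ at threshold and reset. Let
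$a\in[0,r]$ be the refractory time still to elapse. Let $\chi=1$ if $a=0$, and
$\chi=0$ otherwise. Between spikes,
\begin{equation}
\begin{gathered}
dx=\chi\,\big[(\gamma z-x)\,dt+\sqrt2\,dW\big],\qquad da=-(1-\chi)\,dt,\\
dz=-\frac{z}{k^2}\,dt+\frac{\sqrt2}{k}\,dB,\qquad\gamma=\frac\beta k ,
\end{gathered}
\label{sde}
\end{equation}
where $W$ and $B$ are standard Brownian motions with correlation coefficient
$\rho$. At each spike time $t_i$ the pair $(x,a)$ jumps from $(\theta,0)$ to
$(h,r)$, and $z$ is unchanged. We start from $(x,a)=(h,0)$ and an independent
standard normal $z(0)$, so that $z(t)$ is standard normal at all times.

The input in eq.~(\ref{sde}) has the correlation function (\ref{corr}) with
$\alpha=\beta^2+2\rho\beta$. Two choices will be used:
\begin{align*}
&\text{first representation:}&&\rho=1,\quad\beta=\sqrt{1+\alpha}-1
&&(\alpha\ge-1),\\
&\text{second representation:}&&\rho=0,\quad\beta=\sqrt\alpha&&(\alpha\ge0).
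\end{align*}
For $\alpha\ge0$ they give the same Gaussian law for the current, and hence the
same law for the spike train.

The output rate $\nu$ is the long-time value of $\E N(T)/T$, where $N(T)$ counts
the spikes up to time $T$. More precisely, $\nu$ will denote \emph{any} limit
point of this ratio as $T\to\infty$. Our estimates thus bound both its upper and
its lower limit, and no ergodicity assumption is needed.

\section{A balance identity for the firing rate}
\label{sec:balance}

We use two averages, one over time and one over spikes:
\[
\av{q}=\lim\frac1T\,\E\int_0^Tq(x,a,z)\,dt,\qquad
J[g]=\lim\frac1T\,\E\sum_{t_i\le T}g(z(t_i)),\qquad J[1]=\nu .
\]
The limits are taken along a sequence $T\to\infty$ that realizes $\nu$, thinned
so that the finitely many averages in a given argument converge.

Call $\varphi(x,a,z)$ a \emph{test function} if it is $C^2$ in $(x,z)$ and $C^1$
in $a$, and if $\varphi$ and these derivatives are bounded on $x\le\theta$ by
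$K(1+|x|+|z|)^pe^{z^2/5}$ for some $K$ and $p$. Between spikes $\varphi$ drifts
at the rate
\begin{equation}
L\varphi=\chi\Big[\varphi_{xx}+(\gamma z-x)\varphi_x
+\frac{2\rho}{k}\varphi_{xz}\Big]-(1-\chi)\varphi_a
+\frac{\varphi_{zz}-z\varphi_z}{k^2}.
\label{gen}
\end{equation}
In the long run, what it gains between spikes is lost at the spikes:
\begin{equation}
\boxed{\;\av{L\varphi}=J\big[\varphi(\theta,0,z)-\varphi(h,r,z)\big].\;}
\label{balance}
\end{equation}
This is It\^o's formula averaged over time. Appendix~\ref{app:balance} gives the
details. It also shows that all the averages are finite and that
\begin{equation}
\sup_t\E|x(t)|^p\le K_p\quad\text{for every }p\ge1,
\label{moments}
\end{equation}
uniformly in $k$ as long as $\gamma$ stays bounded.

The only special function that we need is $\psi$, defined by $\psi(0)=0$ and
\begin{equation}
\psi'(u)=e^{u^2/2}\int_{-\infty}^ue^{-v^2/2}dv=\int_0^\infty e^{uv-v^2/2}dv .
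\label{psi}
\end{equation}
Its derivatives are positive and increasing. They satisfy
\begin{equation}
\psi''-u\psi'=1,\qquad\psi^{(j+2)}-u\psi^{(j+1)}=j\,\psi^{(j)}\quad(j\ge1).
\label{ode}
\end{equation}
From now on, constants $K$ and those in $O(\cdot)$ may depend on $\theta$, $h$,
an upper bound for $r$, and the stated range of $\alpha$ or $\gamma$. They do not
depend on $k$.

\section{The firing rate for long and short correlation times}

\subsection{Long $\tau_c$ at fixed $\alpha/\tau_c$, using the second
representation}
\label{sec:adiabatic}

Write $m=\gamma z$ for the colored part of the input, and define
\[
U(x,a,m)=a+\psi(\theta-m)-\psi(x-m),\qquad F(m)=\frac1{U(h,r,m)} .
\]
If $m$ were frozen, $U$ would be the mean time to the next spike and $F$ the
firing rate. Indeed, eq.~(\ref{ode}) gives
\begin{equation}
\chi\,[U_{xx}+(m-x)U_x]-(1-\chi)U_a=-1 .
\label{frozen}
\end{equation}
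We take
\[
\varphi=-F(m)\,U(x,a,m).
\]
The functions $F$ and $\varphi$, and all their derivatives, are bounded by
polynomials in $|x|$ and $|m|$ (Appendix~\ref{app:growth}).

The function $\varphi$ equals $0$ just before a spike and $-1$ just after it,
whatever the value of $z$. The right side of eq.~(\ref{balance}) is therefore
$\nu$, and the unknown distribution of $z$ at the spikes does not enter. The left
side is read from eqs.~(\ref{gen}) and (\ref{frozen}). In either representation
we obtain the exact relation
\begin{equation}
\nu=\av{F(\gamma z)}+\frac{\gamma}{k^2}\av{\gamma\varphi_{mm}-z\varphi_m}
+\frac{2\rho\beta}{k^2}\av{\chi\varphi_{xm}} .
\label{exactlong}
\end{equation}
By eq.~(\ref{moments}), the last two averages are $O(1)$ for bounded $\gamma$.
In the second representation $\rho=0$, and so
\begin{equation}
\nu=\int_{-\infty}^\infty\frac{dz}{\sqrt{2\pi}}\,e^{-z^2/2}F(\gamma z)
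+O\Big(\frac{\gamma}{k^2}\Big),\qquad\gamma=\frac{\sqrt\alpha}{k}.
\label{adiabatic}
\end{equation}
This is the adiabatic formula. For $\alpha=0$ it reduces to the white noise rate
$\nu_0=F(0)$ of \citet{Sie51}.

\subsection{Long $\tau_c$ at fixed $\alpha$, using the first representation}
\label{sec:long}

Let $\alpha\ge-1$ be bounded and $k\ge1$, so that $\gamma=O(1/k)$. Put
$\Delta_j=\psi^{(j)}(\theta)-\psi^{(j)}(h)$. Differentiating
$1/F=r+\psi(\theta-m)-\psi(h-m)$ gives
\begin{equation}
F'(0)=\nu_0^2\Delta_1,\qquad
C\equiv\tfrac12F''(0)=\nu_0^3\Delta_1^2-\tfrac12\nu_0^2\Delta_2 .
\label{C}
\end{equation}
By Taylor's theorem, $\av{F(\gamma z)}=\nu_0+\beta^2C/k^2+O(k^{-3})$. For
$\alpha\ge0$, this and eq.~(\ref{adiabatic}) already give the rate.

To include negative correlations we set $\rho=1$ and evaluate the last term of
eq.~(\ref{exactlong}). That equation shows that $\nu=\nu_0+O(k^{-2})$. By
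eq.~(\ref{ode}), the bounded test functions $\psi^{(j)}(x)$, $j=1,2$, satisfy
$L\psi^{(j)}=\chi\,(j\psi^{(j)}+\gamma z\psi^{(j+1)})$. The balance identity then
gives
\[
j\av{\chi\psi^{(j)}(x)}=\nu_0\Delta_j+O(1/k).
\]
Now $\varphi_{xm}=F'(m)\psi'(x-m)-F(m)\psi''(x-m)$, and replacing $m$ by $0$
changes the average of $\chi\varphi_{xm}$ by $O(1/k)$. Hence
\[
\av{\chi\varphi_{xm}}
=\nu_0^2\Delta_1\cdot\nu_0\Delta_1-\nu_0\cdot\tfrac12\nu_0\Delta_2+O(1/k)
=C+O(1/k).
\]
Since $\beta^2+2\beta=\alpha$, eq.~(\ref{exactlong}) becomes
\begin{equation}
\nu=\nu_0+\frac{\alpha\,C}{k^2}+O(k^{-3}).
\label{long}
\end{equation}
The coefficient $C$ is half the second derivative of the white noise rate with
respect to the mean input.

\subsection{Short $\tau_c$, using the first representation}
\label{sec:short}

Let $\alpha$ lie in a compact subset of $(-1,\infty)$ and let $k$ be small. We
take $\rho=1$ and write $\sigma=1+\beta=\sqrt{1+\alpha}$. \citet{MRP08} used the
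second representation in this limit, where the coupling is $\sqrt\alpha$ and must
be followed to second order. In the first one the coupling is
$\beta=\alpha/2+O(\alpha^2)$, and first order suffices.

\paragraph{The noise at the spike times.}
Consider test functions $\omega(x)g(z)$ with
\[
\omega(x)=\frac{e^{(x-\theta)/k}}{1-e^{(h-\theta)/k}},\qquad
\omega(\theta)-\omega(h)=1 .
\]
Where $x>h$ the neuron is not refractory, and eq.~(\ref{gen}) gives
\[
k^2L(\omega g)=\omega\,(Ag-kxg),\qquad Ag\equiv g''+(2-z)g'+(1+\beta z)g .
\]
Where $x\le h$ we have $k^{-2}(1+|x|)\,\omega\le Kk^{-2}e^{(h-\theta)/k}=O(k)$.
As $z$ is standard normal, this region contributes $O(k)$ to $\av{L(\omega g)}$
for each of the two functions $g$ used below. In terms of the positive functional
$M[q]=k^{-2}\av{\mathbf 1_{x>h}\,\omega\,q}$, the balance identity reads
\begin{equation}
J[g]=M[Ag-kxg]+O(k).
\label{layer}
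\end{equation}
With $\Gamma(z)=e^{z^2/8}$, direct differentiation gives
\begin{equation}
\begin{gathered}
A(z-2)=\beta z(z-2),\qquad Ae^{\beta z}=\sigma^2e^{\beta z},\\
A\Gamma=\big[\tfrac54+(\beta+\tfrac12)z-\tfrac3{16}z^2\big]\Gamma .
\end{gathered}
\label{three}
\end{equation}

First take $g=De^{\beta z}-\Gamma$, with $D$ a positive constant. If $k$ is so
small that $|kx|\le\min(1,\sigma^2/2)$ on $[h,\theta]$, then on that interval
\[
Ag-kxg\ \ge\ \tfrac12D\sigma^2e^{\beta z}
+\big[\tfrac3{16}z^2-(\beta+\tfrac12)z-\tfrac94\big]\Gamma\ \ge\ \Gamma .
\]
The last inequality holds for large $|z|$ because the bracket exceeds $1$, and we
fix $D$ so large that it holds for the remaining $z$. Also $g\le K-\Gamma/2$.
Eq.~(\ref{layer}) therefore gives $K\nu-J[\Gamma]/2\ge M[\Gamma]-O(k)$, and so
\begin{equation}
J[\Gamma]+M[\Gamma]=O(1+\nu).
\label{tails}
\end{equation}

Next take $g=z-2$. On $[h,\theta]$ we have
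$|Ag-kxg|=|(\beta z-kx)(z-2)|\le K(|\beta|+k)\Gamma$. Eqs.~(\ref{layer}) and
(\ref{tails}) then give
\begin{equation}
J[z]=2\nu+O\big((|\beta|+k)(1+\nu)\big).
\label{mean}
\end{equation}
Thus, for weak and fast correlations, the mean of $z$ at a spike is close to $2$.
The function $e^{(x-\theta)/k}(z-2)$ is an adjoint counterpart of the first
boundary layer mode in \citet{MRP08}. No other mode has to be computed.

\paragraph{A voltage that sees white noise.}
Define
\[
w=x+cz,\qquad c=\frac{\beta k}{1-k^2},\qquad
s=1+\frac ck=\sigma+O(|\beta|k^2).
\]
Outside the refractory period, eq.~(\ref{sde}) gives exactly
$dw=-w\,dt+\sqrt2\,s\,dW$. There $L\psi(w/s)=1$, by eq.~(\ref{ode}).

To continue this function through the refractory period, we average over the
value that $z$ will have when the period ends. Let
\[
P_ag(z)=\E\,g\big(\lambda_az+\sqrt{1-\lambda_a^2}\;\xi\big),\qquad
\lambda_a=e^{-a/k^2},
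\]
with $\xi$ standard normal. This is the transition operator of $z$, so
$\partial_aP_ag=k^{-2}(\partial_z^2-z\partial_z)P_ag$ and $P_az=\lambda_az$.
Moreover $P_a\Gamma\le K\Gamma$, because the square of the argument of $g$ is at
most $z^2+\xi^2$. With $P_a$ acting on the variable $z$, the function
\[
\varphi=P_a\,\psi\Big(\frac{x+cz}s\Big)-a
\]
satisfies $L\varphi=1$ both inside and outside the refractory period.

From $uv\le u_+^2+v^2/4$ and eq.~(\ref{psi}) we get
$\psi^{(j)}(u)\le K_je^{u_+^2}$ for $j\ge1$, where $u_+=\max(u,0)$. Hence, for
small $k$ and $x\le\theta$,
\begin{equation}
0<\psi^{(j)}\big((x+cz)/s\big)\le K_j\,e^{z^2/16}.
\label{psibound}
\end{equation}
So $\varphi$ is a test function, and eq.~(\ref{balance}) gives the exact relation
\begin{equation}
1=J\Big[\,r+\psi\Big(\frac{\theta+cz}s\Big)
-P_r\,\psi\Big(\frac{h+cz}s\Big)\Big].
\label{exactshort}
\end{equation}

\paragraph{The rate.}
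Expand eq.~(\ref{exactshort}) to first order in $cz$. By eq.~(\ref{psibound}) the
remainder is at most $Kc^2\Gamma(z)$, and its spike average is controlled by
eq.~(\ref{tails}). Replacing $s$ by $\sigma$ and $c$ by $\beta k$, we find
\begin{equation}
1=\frac{\nu}{\nu_{eff}}+\beta k\,S\,J[z]+O\big(|\beta|k^2(1+\nu)\big),
\label{almost}
\end{equation}
where
\[
\frac1{\nu_{eff}}=r+\psi(\theta/\sigma)-\psi(h/\sigma),\qquad
S=\frac{\psi'(\theta/\sigma)-\lambda_r\psi'(h/\sigma)}{\sigma}.
\]
In particular $\nu=\nu_{eff}+O(|\beta|k(1+\nu))$. For small $k$ this forces
$\nu=O(1)$, and then $\nu=\nu_{eff}+O(|\beta|k)$. Inserting eq.~(\ref{mean}) in
eq.~(\ref{almost}) gives
\[
\nu=\nu_{eff}-2\beta k\,\nu\,\nu_{eff}\,S+O(\beta^2k+|\beta|k^2).
\]
Finally, $|\beta|\le|\alpha|$ and $2\beta=\alpha-\beta^2$, while $\nu$,
$\nu_{eff}$ and $S$ differ by $O(|\alpha|)$ from their values at $\alpha=0$.
Therefore
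\begin{equation}
\nu=\nu_{eff}-\alpha k\,\nu_0^2\big[\psi'(\theta)-e^{-r/k^2}\psi'(h)\big]
+O(\alpha^2k+|\alpha|k^2).
\label{short}
\end{equation}

The correction has a simple meaning. The variable $w$ meets a threshold
$\theta+cz$, which at the spikes is displaced on average by about
$2c\approx\alpha k$. The reset is displaced by the same amount, multiplied by the
fraction $e^{-r/k^2}$ of the noise that survives the refractory period.

\section{Summary of the results}
\label{sec:summary}

We now restore physical units, in the notation of \citet{MRP08}. Let
\[
\hat\Theta=\frac{\Theta-\mu\tau_m}{\sigma_w\sqrt{\tau_m}},\qquad
\hat H=\frac{H-\mu\tau_m}{\sigma_w\sqrt{\tau_m}},\qquad
R(t)=\sqrt{\frac\pi2}\,e^{t^2}\big(1+\mathrm{erf}(t)\big),
\]
so that $\theta=\sqrt2\hat\Theta$, $h=\sqrt2\hat H$ and
$R(t)=\psi'(\sqrt2\,t)$. The white noise rate is given by
\[
\nu_0^{-1}=\tau_{ref}+\sqrt2\,\tau_m\int_{\hat H}^{\hat\Theta}R(t)\,dt ,
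\]
and $\nu_{eff}$ is the same rate with $\sigma_w^2$ replaced by
$\sigma_w^2(1+\alpha)$. By eq.~(\ref{ode}),
$\Delta_2=\theta\psi'(\theta)-h\psi'(h)$. Eqs.~(\ref{adiabatic}), (\ref{long})
and (\ref{short}) thus prove the following.

\medskip
\noindent{\bf Theorem.} {\it Consider the LIF neuron of Sec.~\ref{sec:model},
with $\tau_{ref}\ge0$. Let $\nu_{out}$ be any limit point of $\E N(T)/T$, and let
$k=\sqrt{\tau_c/\tau_m}$.

\smallskip
\noindent(i) For $\alpha\ge0$ and $\gamma=\sqrt{\alpha\tau_m/\tau_c}$ in a bounded
set,
\[
\nu_{out}=\int_{-\infty}^{\infty}\frac{dy\,e^{-y^2/2}}{\sqrt{2\pi}}
\bigg[\tau_{ref}+\tau_m
\int_{\sqrt2\hat H-\gamma y}^{\sqrt2\hat\Theta-\gamma y}\!\!du\,e^{u^2/2}
\int_{-\infty}^u\!\!dv\,e^{-v^2/2}\bigg]^{-1}+O(\gamma k^{-2}).
\]

\noindent(ii) For $\alpha$ in a bounded subset of $[-1,\infty)$ and $k\ge1$,
\begin{gather*}
\nu_{out}=\nu_0+\frac{\alpha}{\tau_c}\,C+O(k^{-3}),\\
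C=\tau_m^2\nu_0^2\bigg[\tau_m\nu_0\big(R(\hat\Theta)-R(\hat H)\big)^2
-\frac{\hat\Theta R(\hat\Theta)-\hat HR(\hat H)}{\sqrt2}\bigg].
\end{gather*}

\noindent(iii) For $\alpha$ in a compact subset of $(-1,\infty)$ and $k$ small
enough,
\[
\nu_{out}=\nu_{eff}-\alpha\sqrt{\tau_c\tau_m}\;\nu_0^2
\big[R(\hat\Theta)-e^{-\tau_{ref}/\tau_c}R(\hat H)\big]
+O(\alpha^2k+|\alpha|k^2).
\]
The implied constants, and the range of $k$ in (iii), depend only on
$\hat\Theta$, $\hat H$, $\tau_m$, an upper bound for $\tau_{ref}$, and the stated
set.}

\medskip
Part (i) at $\tau_{ref}=0$ is the adiabatic formula of \citet{MRP08}. It allows
arbitrarily large $\alpha$, provided that $\alpha/\tau_c$ stays bounded.

Part (ii) coincides with their formula when $\tau_{ref}=0$. For $\tau_{ref}>0$
they divide the first term in the brackets by $1-\nu_0\tau_{ref}$, and the
theorem shows that this factor should be absent. It comes from their condition
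that $z$ is standard normal among the neurons that are not refractory. When $z$
is slow this does not hold, because a stronger input makes the neuron spend more
of its time in the refractory state.

Part (iii) gives their short $\tau_c$ formula in the regime
$\tau_{ref}\gg\tau_c$ for which they derived it: at fixed $\tau_{ref}>0$ the term
in $R(\hat H)$ is absorbed by the error. It also proves the extension to
$-1<\alpha<0$ that they proposed on numerical grounds. At $\tau_{ref}=0$ the term
in $R(\hat H)$ must be kept. For every $\alpha>-1$ the rate tends to $\nu_{eff}$
as $\tau_c\to0$. At $\tau_c=0$ the current is white with variance
$\sigma_w^2(1+\alpha)$, and the rate is exactly $\nu_{eff}$ by the uncorrelated
case of (i).

\section{Discussion}

We have obtained the three firing rate formulas from the single identity
(\ref{balance}). Three observations replace the expansions of the FPE:

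\begin{itemize}
\item For slow correlations there is an explicit observable that drops by exactly
one at each spike. This removes the self-consistency condition on the flux.
\item A linear combination of voltage and noise is driven by white noise alone.
This removes the outer expansion for fast correlations.
\item In the first representation, one exponential test function gives the mean
of the noise at the spikes, and a second bounds the error. This removes the
boundary layer expansion and the matching.
\end{itemize}

The method yields rates and not voltage distributions. We have not calculated
the coefficient of $\sqrt{\tau_c}$ beyond first order in $\alpha$. By
eq.~(\ref{almost}), doing so amounts to finding the mean of $z$ at the spikes as
$k\to0$ for finite $\beta$. The interpolation at $\tau_c\sim\tau_m$ and the
transient responses, which \citet{MRP08} tested by simulation, are outside the
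scope of the theorem.

\vspace{1cm}
\appendix
\noindent{\Large\bf Appendices}

\section{Derivation of the balance identity}
\label{app:balance}

The integrated input is continuous, and $x$ must climb from $h$ to $\theta$
between two spikes. A bounded time interval therefore contains finitely many
spikes. Applying It\^o's formula between them, we get
\begin{equation}
\sum_{t_i\le T}\big[\varphi(\theta,0,z(t_i))-\varphi(h,r,z(t_i))\big]
=\int_0^TL\varphi\,dt-\varphi\Big|_0^T+\text{a local martingale}.
\label{ito}
\end{equation}

Let $u=(h-x)_+$ and $p\ge3$. The function $u^p$ is $C^2$, does not jump at the
spikes, and vanishes during the refractory period. By Young's inequality,
\[
Lu^p=p(p-1)u^{p-2}+p(h-\gamma z)u^{p-1}-pu^p\le-u^p+K(1+|z|)^p ,
\]
where $K$ depends only on $p$, $h$ and a bound for $|\gamma|$. It\^o's formula
for $e^tu^p$, with localization and Fatou's lemma, gives
$\E u(t)^p\le K\,\E(1+|z|)^p$. Since $x\le\theta$, this proves
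eq.~(\ref{moments}).

By eq.~(\ref{moments}) and H\"older's inequality, $(1+|x|+|z|)^pe^{z^2/5}$ has a
second moment that is bounded in time, because $2/5<1/2$. Hence, for a test
function, the local martingale in eq.~(\ref{ito}) is a martingale, the integral
has expectation $O(T)$, and the endpoint term has bounded expectation. (These
bounds are needed only at fixed $k$.) The choice
$\varphi=(x-h)_+^3(1+z^2)^pe^{z^2/5}$ now shows that
\[
\E\sum_{t_i\le T}\big(1+z(t_i)^2\big)^pe^{z(t_i)^2/5}=O(1+T).
\]
All the averages of Sec.~\ref{sec:balance} are therefore bounded as $T\to\infty$,
and convergent subsequences exist. Taking expectations in eq.~(\ref{ito}) and
dividing by $T$ gives eq.~(\ref{balance}).

\section{Bounds on the long $\tau_c$ test function}
\label{app:growth}

Write $q_1\lesssim q_2$ if $|q_1|\le K(1+|x|+|m|)^pq_2$ on $x\le\theta$, for some
$K$ and $p$. Restricting the last integral in eq.~(\ref{psi}) to
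$v\le1/(1+|u|)$ shows that $1\le e^{3/2}(1+|u|)\psi'(u)$. Eq.~(\ref{ode}) then
gives, by induction,
\[
\psi^{(j)}(u)\le K_j(1+|u|)^{j-1}\psi'(u),\qquad j\ge1 .
\]
These derivatives are positive and increasing. Hence the constant $1$, the
function $U$, and every derivative of $U$ are all $\lesssim\psi'(\theta-m)$.
Furthermore,
\[
\psi'(\theta-m)=\psi'(h-m)+\int_h^\theta\psi''(u-m)\,du
\ \lesssim\ \int_h^\theta\psi'(u-m)\,du\ \le\ \frac1{F(m)} .
\]
So $F\lesssim1$, and $U$ and its derivatives are $\lesssim1/F$. Because
$1/F=U(h,r,m)$, the quotient rule gives $F^{(j)}\lesssim F$. By the product rule,
$FU$ and all its derivatives are $\lesssim1$.

\section{Short $\tau_c$ for other leak functions}
\label{app:generic}

This appendix is not needed for the theorem. It proves the short $\tau_c$ formula
given by \citet{MRP08} for a neuron $\dot V=-f(V)+I(t)$. The drift $-x$ in
eq.~(\ref{sde}) becomes $b(x)=\sqrt{2\tau_m}\,(\mu-f(V))/\sigma_w$. We assume that
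$b$ is smooth on $(-\infty,\theta]$, that $b$ and its derivatives grow at most
polynomially, and that $b\ge b_0>0$ below some $x_0<h$. The parameters are as in
Sec.~\ref{sec:short}, and constants may now depend on $b$.

We first recover eq.~(\ref{moments}), uniformly in $k\le1$. Up to a constant, the
integrated input is $Z=\sqrt2\,\sigma W-\beta kz$. Considering the last visit to
$x_0$, we see that
\[
(x_0-x(t))_+\le\sup_{t'\le t}\,[Z(t')-Z(t)-b_0(t-t')].
\]
Assign half of the drift $b_0$ to each part of $Z$. The Brownian part then has a
supremum with an exponential tail. For the other part, let $Y$ be the maximum of
$|\beta kz|$ over a unit time interval. Dividing that interval into
$\lceil k^{-2}\rceil$ pieces gives $\E Y^p\le K_pk^{p-2}\le K_p$ for $p\ge2$. It
remains to sum $\E(Y-b_0n/2)_+^p\le Kn^{-2}\,\E Y^{p+2}$ over the unit intervals
at distance $n\ge1$ from $t$, and to add the interval adjacent to $t$. This
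proves eq.~(\ref{moments}). The proofs of eqs.~(\ref{balance}), (\ref{tails}) and
(\ref{mean}) now apply with $b(x)$ in place of $-x$.

Let $\Psi$ be a primitive of
\[
\Psi'(x)=\frac1{\sigma^2}\int_{-\infty}^xdv\,
\exp\Big(-\frac1{\sigma^2}\int_v^xb\Big).
\]
Then $\Psi'$ is bounded and depends smoothly on $\sigma$. It satisfies
$\sigma^2\Psi''+b\Psi'=1$, so all derivatives of $\Psi$ grow at most polynomially.
We use a Taylor polynomial of $\Psi(x+\beta kz)$ as the test function:
\[
\varphi=P_a\big[\Psi+\beta kz\Psi'+\tfrac12(\beta kz)^2\Psi''\big]-a .
\]
The terms of order $1/k$ in $L\varphi$ cancel, and those of order one add up
to~$1$:
\begin{align*}
L\varphi=1&+\chi\beta k\Big[z\big((1+2\beta)\Psi'''+b\Psi''\big)
+\tfrac12\beta^2z^3\Psi'''\Big]\\
&+\tfrac12\chi(\beta kz)^2\big(\Psi''''+b\Psi'''\big).
\end{align*}
The square bracket is a sum of terms $z^nq(x)$ with $n=1,3$. The polynomials
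$g_1=-z$ and $g_3=-z^3/3-2z$ solve $g_n''-zg_n'=z^n$. Eq.~(\ref{balance}) applied
to $k^2q(x)P_ag_n(z)$, together with eqs.~(\ref{moments}) and (\ref{tails}),
therefore gives $\av{\chi z^nq}=O(k(1+\nu))$. Hence
$\av{L\varphi}=1+O(|\beta|k^2(1+\nu))$.

The balance identity for $\varphi$ is now eq.~(\ref{almost}), with
$1/\nu_{eff}=r+\Psi(\theta)-\Psi(h)$ and $S=\Psi'(\theta)-\lambda_r\Psi'(h)$. The
argument ends as in Sec.~\ref{sec:short}, with $\nu_0$ the value of $\nu_{eff}$
at $\alpha=0$. In physical units,
\begin{gather*}
\nu_{out}=\nu_{eff}-\frac{\sqrt{2\tau_c}\,\alpha\nu_0^2}{\sigma_w}
\big[Q(\Theta)-e^{-\tau_{ref}/\tau_c}Q(H)\big]+O(\alpha^2k+|\alpha|k^2),\\
Q(V)=\int_{-\infty}^Vdv\,
\exp\Big(-\frac2{\sigma_w^2}\int_v^V(\mu-f(u))\,du\Big).
\end{gather*}
For fixed $\tau_{ref}>0$ the term in $Q(H)$ is absorbed by the error, and this is
the published expression.

\end{document}
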